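\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\LARGE\bf Tracking Biasing Attacks on Distributed Observers:\\
A Sharp $1/\log t$ Limit on the Drift Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a biasing attack on a network of observers may drift if it is
to be tracked from the innovations with a square integrable error. The attack
is a bounded band-limited waveform played at a speed not exceeding a
nonincreasing function $\omega(t)$. We show that any linear $H_\infty$ detector
of ordinary biases can be upgraded to track such attacks whenever
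$\omega(t)=O(1/\log t)$. If all channels are noisy and a masking condition
holds (for instance, if the plant is exponentially stable), no causal detector
can do so for any other $\omega$, even a nonlinear and centralized one. For
time-invariant networks with a stable Kalman filter and detectable constant
attacks, we find the optimal centralized $H_\infty$ level at the critical rate
exactly. For these networks we also prove that linear time-invariant detectors
succeed if and only if $\int^\infty\omega(t)\,dt/t<\infty$, so they cannot reach
the critical rate.
\end{abstract}

\section{Introduction}

An adversary who injects false signals into a networked estimator can corrupt
the estimates far from the point of entry~\cite{PDB,TSSJ}. In the
misappropriation attacks of Deghat, Ugrinovskii, Shames and
Langbort~\cite{DUSL}, a bias is added to the dynamics of the node observers.
Ugrinovskii~\cite{U18} proposed to reconstruct this bias in real time from the
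innovations and to cancel it by feedback. The estimates are then resilient
because the reconstruction error is square integrable.

That guarantee holds for attacks which settle down quickly. The attack
$\sin t^\alpha$, for example, is in the class considered in~\cite{U18} only if
$\alpha<1/2$, that is, if its frequency decays faster than $t^{-1/2}$. The
journal version~\cite{U20} keeps this class, and recent work on bias injection
such as~\cite{DT} addresses stealthiness instead. One can add integrators to the
attack model, following the internal model principle~\cite{FW}. This still gives
a power law, since the $k$th derivative of $\sin t^\alpha$ is square integrable
at infinity only if $\alpha<1-1/(2k)$.

This paper determines how far the decay requirement can be relaxed. Let
$\omega(t)$ bound the local frequency of the attack, and put
\begin{equation}\label{beta}
\beta=\limsup_{t\to\infty}\omega(t)\log t .
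\end{equation}
Whenever the design of~\cite{U18} is feasible and $\beta<\infty$, its detector
can be augmented to track all such attacks. The plant may be time-varying, and
no new Riccati equations or communication links are needed, although the added
filters are in general infinite-dimensional. If $\beta=\infty$, then under a
masking assumption no causal processing of the innovations suffices.

For time-invariant networks satisfying a standard regularity condition, we also
find the price of the critical rate. Let $M(s)$ be the transfer function from
the attack to the whitened innovations. For $0<\beta<\infty$, the best level of
disturbance attenuation is the reciprocal of the smallest gain of the system
$M(1/s)$ on the finite interval $[0,\beta/\pi]$. Linear time-varying detectors
approach this level. Linear time-invariant ones cannot track these attacks at
all, in contrast to the usual situation in $H_\infty$ problems~\cite{FF}.

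Our tools have classical origins. Time-warped band-limited signals appear
in~\cite{CPL}. The obstruction is related to the logarithmic integrals of Bode
and Paley--Wiener~\cite{FL}. The filter used to suppress a band is Carleman's
quenching function, familiar from recovery and extremal problems with
band-limited data~\cite{KN,Par}. The hard attacks are superoscillations, whose
exponential cost is known~\cite{FK}. After the substitution $s\mapsto1/s$, the
optimal level is given by an interpolation problem of the kind solved by
Sarason~\cite{Sar} and used for delay systems in~\cite{FTZ}. To our knowledge,
the threshold $1/\log t$, its validity for time-varying plants and nonlinear
detectors, and the exact level at the threshold are new.

\emph{Notation}: $\|z\|_I$ is the $L_2$ norm of a signal on an interval $I$, and
$\|z\|_2$ is its $L_2$ norm on its whole domain. The transform of $z$ is
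$\hat z(s)=\int z(t)e^{-st}dt$, $\jj=\sqrt{-1}$, and the spectrum of $z$ is the
support of its distributional Fourier transform. $H^\infty$ refers to the right
half-plane, and a transfer function is identified with the operator it defines.
Bounded causal operators on $L_2[0,\infty)$ are extended by causality to locally
square integrable signals. Scalar operators act on vectors componentwise. The
symbol $'$ denotes transposition, and $C$ denotes constants which may change
from line to line.

\section{Drifting biasing attacks on distributed observers}

We use the network model of~\cite{U18}. The plant, the measurement at node
$i=1,\dots,N$ and the message from its neighbour $j$ are
\[
\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+D_i(t)v_i,\qquad
c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij}.
\]
The coefficients are bounded and measurable, and the disturbances are in
$L_2[0,\infty)$. The observer at node $i$ is
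\begin{equation}\label{obs}
\dot{\hat x}_i=A(t)\hat x_i+F_if_i+u_i .
\end{equation}
Here $F_i$ is constant and $f_i$ is the attack. The input $u_i$ collects all
terms supplied by the defender, both the output injection and the attack
cancelling control. It is computed from the innovations
$y_i-C_i\hat x_i$ and $c_{ij}-W_{ij}\hat x_i$.

Stack the errors $x-\hat x_i$, the attacks, the innovations and the noises
$v_i,v_{ij}$ into vectors $e$, $f$, $\zeta$ and $v$. Once the known contribution
of the inputs $u_i$ is subtracted, these satisfy
\begin{equation}\label{err}
\dot e=\mathcal A(t)e+\mathcal B(t)w-\mathsf Ff,\qquad
\zeta=\mathcal C(t)e+\mathcal D(t)v .
\end{equation}
Here $\mathcal A=I_N\otimes A$, $\mathcal B=[B'\ \dots\ B']'$,
$\mathsf F=\mathrm{diag}[F_i]$ and $\mathcal D=\mathrm{diag}[D_i,H_{ij}]$. The
vector $\mathcal Ce$ consists of the blocks $C_ie_i$ and $W_{ij}(e_i-e_j)$. The
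initial error is arbitrary and unknown. We write $\dd=(e(0),w,v)$ and, for a
weight $\kappa>0$,
\[
|\dd|^2=\kappa\|e(0)\|^2+\|w\|_2^2+\|v\|_2^2 .
\]

Let $V(s)=s/(s+1)$, and let $\F_0$ be the set of locally square integrable
attacks with $Vf\in L_2$. By \cite[Lemma~1]{U18} with $G_i=I$, this set contains
the biasing attacks of that paper. It also contains all functions of bounded
variation. We enlarge it as follows.

\begin{definition}\label{class}
Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing. A \emph{clock} is a
function $\theta$ with a locally Lipschitz derivative such that
$|\dot\theta(t)|\le\omega(t)$ and $(1+t)\ddot\theta(t)$ is essentially bounded.
The class $\F_\omega$ consists of the attacks
\[
f_i(t)=g_i(\theta_i(t))+f_i^0(t),\qquad i=1,\dots,N,
\]
where $f^0\in\F_0$, each $\theta_i$ is a clock, and each $g_i$ is a bounded
continuous function on $\mathbf R$ with spectrum in $[-1,1]$.
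\end{definition}

If $\omega\in L_2$, then $\F_\omega=\F_0$. A typical attack at the critical rate
is the chirp $\sin\int_0^t\beta\,d\tau/\log(2+\tau)$. The defender knows the
bound $\omega$, but not the waveforms, their amplitudes or the clocks.

\section{Problem Formulation}

A \emph{detector} is any causal map from the signal $\zeta$ in (\ref{err}) to a
locally square integrable signal $\varphi$. It may be nonlinear, time-varying
and centralized. Every well-posed feedback scheme driven by the innovations
defines such a map, because two scenarios with the same $\zeta$ on $[0,T]$ have
the same closed-loop innovations there. As in~\cite{U18}, the detector does not
read $\hat x_i$ itself; otherwise it could obtain $f_i$ from (\ref{obs}).

We consider two requirements.
\begin{enumerate}[(i)]
\item The detector \emph{tracks} $\F_\omega$ if $\varphi-f\in L_2$ for all
$f\in\F_\omega$ and all $\dd$.
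\item It tracks $\F_\omega$ \emph{with level} $\gamma$ if, for some $\kappa>0$,
each $f\in\F_\omega$ has a constant $c_f<\infty$ such that
\begin{equation}\label{level}
\|\varphi-f\|_2\le\gamma|\dd|+c_f\qquad\text{for all }\dd .
\end{equation}
\end{enumerate}
The first is the tracking requirement of~\cite{U18}. We do not address the
further requirement of that paper that undisturbed transients decay
exponentially. Our problem is to find the functions $\omega$ for which (i) is
possible, and the least $\gamma$ in (ii). Each result uses one of the following
assumptions.

\medskip\noindent
\textbf{(A1)} \emph{There is a linear detector whose output satisfies
$\|\varphi^0-f\|_2\le\gamma_0(|\dd|+\|Vf\|_2)$ for all $f\in\F_0$ and all $\dd$.}

\smallskip
The LMI and Riccati conditions of \cite[Lemma~2]{U18} imply (A1). Indeed, the
signal $\nu_i$ in that lemma equals $-(s+1)(sI+G_i(s))^{-1}Vf_i$, and the filter
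applied to $Vf_i$ is proper and stable.

We say that $\dd$ \emph{masks} $f$ on $[0,T]$ if the pair $(f,\dd)$ produces
$\zeta=0$ on $[0,T]$. Let $m_T(f)$ be the infimum of $|\dd|$ over such $\dd$. It
is subadditive in $f$.

\medskip\noindent
\textbf{(A2)} \emph{The matrix $\mathcal D\mathcal D'$ is uniformly positive
definite. Also, for some constant $c$ and some nonzero subspace $\mathcal U$,}
\begin{equation}\label{mask}
m_T(f)\le c\|f\|_{[0,T]}\quad\text{for all $T$ and all $\mathcal U$-valued $f$.}
\end{equation}

Given the first condition, (\ref{mask}) holds on the whole attack space if
$\dot x=A(t)x$ is exponentially stable or has an exponential dichotomy. In that
case (\ref{err}) with $w=0$ has a solution with $\|e(0)\|+\|e\|_2\le C\|f\|_2$,
and $v$ can cancel $\mathcal Ce$. It also holds for arbitrary $A(t)$ if $B$ is
constant and $\mathsf Fp$ is in the range of $\mathcal B$ for some $p\ne0$.

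\medskip\noindent
\textbf{(A3)} \emph{The coefficients are constant, $R=\mathcal D\mathcal D'>0$,
and the equation
\[
\mathcal AY+Y\mathcal A'+\mathcal B\mathcal B'-Y\mathcal C'R^{-1}\mathcal CY=0
\]
has a symmetric solution for which
$\mathcal A_L=\mathcal A-Y\mathcal C'R^{-1}\mathcal C$ is Hurwitz. Also, $M(0)$
has full column rank, where
$M(s)=-R^{-1/2}\mathcal C(sI-\mathcal A_L)^{-1}\mathsf F$.}

\smallskip
Under (A3), apply to $\zeta$ the steady-state Kalman filter for (\ref{err}),
started at zero. Its normalized innovation is
\begin{equation}\label{white}
r=Mf+U\begin{bmatrix}w\\v\end{bmatrix}+R^{-1/2}\mathcal Ce^{\mathcal A_Lt}e(0),
\end{equation}
where $U$ is stable and $UU^*=I$ on the imaginary axis. The signals $r$ and
$\zeta$ determine each other linearly and causally. We call a detector
\emph{time-invariant} if $\varphi=Kr$ with $K\in H^\infty$.

The function $M^\sharp(s)=M(1/s)$ is proper and stable. For $\sigma>0$, define
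\begin{equation}\label{mu}
\mu(\sigma)=\inf\big\{\|M^\sharp\psi\|_{[0,\sigma]}:\
\psi\in L_2[0,\sigma],\ \|\psi\|_{[0,\sigma]}=1\big\}.
\end{equation}
On $[0,\sigma]$ we have $M^\sharp=M(0)+N_\sigma$, where $N_\sigma$ is a Volterra
operator with a bounded kernel. Hence $\mu(\sigma)>0$. Testing on short pulses
gives
\begin{equation}\label{mu0}
\|M(0)p\|\ge\mu(\sigma)\|p\|\quad\text{for all vectors }p .
\end{equation}
So $\mu(\sigma)$ is also the smallest gain of $M(0)+N_\sigma$ on
$L_2[0,\infty)$, with $N_\sigma$ extended by zero. Since $N_\sigma$ is
continuous in $\sigma$ in the Hilbert--Schmidt norm, $\mu$ is continuous.

\section{Limits of attack tracking}

\subsection{Analysis of slow signals}

Both the detector and the attack are built from the function
\[
a_\Omega(s)=\frac1{2\Omega}\int_{-\Omega}^{\Omega}\frac{d\lambda}{s-\jj\lambda},
\]
which is analytic off the segment $\jj[-\Omega,\Omega]$. It is an integrator
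whose pole has been spread over a band. For $x\neq0$,
\begin{equation}\label{rea}
\re a_\Omega(x+\jj\lambda)=\frac1{2\Omega}
\Big(\arctan\frac{\Omega-\lambda}{x}+\arctan\frac{\Omega+\lambda}{x}\Big).
\end{equation}
Thus $\re a_\Omega$ has the sign of $x$ and modulus at most $\pi/(2\Omega)$. For
$0\le b\le\Omega$ and $|s|\ge4\Omega$, the definition gives
\begin{equation}\label{far}
|a_\Omega(s+b)|\le2/|s|,\qquad|a_\Omega(s+b)-1/s|\le4\Omega/|s|^2 .
\end{equation}
We will also use that $z\mapsto e^{-z}$ is $1$-Lipschitz on $\re z\ge0$.

The first lemma allows us to freeze the speed of the clock.

\begin{lemma}\label{frozen}
Let $f=g\circ\theta$ be scalar, with $g$ and $\theta$ as in
Definition~\ref{class}. Let $t\ge1$ and $0<b\le1$. Suppose $G$ is analytic in
$\re s>-b$ and satisfies $|G(s)-1|\le C_0/(1+|s|)$ there. Suppose also that
$|G|\le\varepsilon$ at all points whose distance from
$\jj[-\omega(t),\omega(t)]$ is less than $b$. Then
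\[
|(Gf)(t)|\le Cb^{-3}(\varepsilon+1/t),
\]
where $C$ depends only on $g$, $\theta$, $\omega(0)$ and $C_0$.
\end{lemma}

\begin{proof}
Extend $f$ by zero to negative times, and put
$g_t(\tau)=g(\theta(t)+\dot\theta(t)(\tau-t))$. Then
\[
|f(\tau)-g_t(\tau)|\le C(t-\tau)^2/t\qquad(\tau\le t).
\]
For $\tau\ge t/2$ this follows from Taylor's formula, since $g$ is Lipschitz by
Bernstein's inequality. For $\tau<t/2$ it follows from the boundedness of $g$.
By the Paley--Wiener theorem, the impulse response $h$ of $G-1$ satisfies
$\int_0^\infty e^{2b\tau}|h|^2d\tau\le C$. Hence
$\int\tau^2|h|\,d\tau\le Cb^{-5/2}$, and $|(G(f-g_t))(t)|\le Cb^{-3}/t$.

The spectrum of $g_t$ lies in $[-\omega(t),\omega(t)]$. Take a smooth cutoff
$\chi$ with $|\dot\chi|\le C/b$ which equals $1$ within distance $b/4$ of this
interval and vanishes beyond distance $b/2$. Then $Gg_t=h_1*g_t$, where $h_1$
has Fourier transform $G(\jj\lambda)\chi(\lambda)$. By Cauchy's estimate, this
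transform and its derivative are bounded by $C\varepsilon/b$. Its support has
length at most $2\omega(0)+1$. Therefore
$\int|h_1|\le C\|(1+|\tau|)h_1\|_2\le C\varepsilon/b$, and so
$|Gg_t|\le C\varepsilon/b$.
\end{proof}

\subsection{The design algorithm}

Put $E_\sigma(s)=V(s)e^{-\sigma/s}$. Suppose that a signal $r=\mathcal Tf+n$ is
available, where $\mathcal T$ is bounded and causal and $n\in L_2$ depends only
on $\dd$. The detector is obtained in three steps.
\begin{enumerate}[1.]
\item Find bounded causal operators $K$ and $X$ such that
\begin{equation}\label{bez}
K\mathcal T+XE_\sigma=I .
\end{equation}
\item Find a bounded causal scalar operator $S$ which maps $\F_\omega$ into
$L_2$, and is so close to $E_\sigma$ that $Z=X(S-E_\sigma)$ has norm less than
$1$.
\item Set $\varphi=(I+Z)^{-1}Kr$.
\end{enumerate}
The inverse is given by a Neumann series, so it is bounded and causal. Since
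$K\mathcal T=I+Z-XS$, we have $\varphi-f=(I+Z)^{-1}(Kn-XSf)$. Consequently,
\begin{equation}\label{perf}
\|\varphi-f\|_2\le\frac{\|K\|\,\|n\|_2+\|X\|\,\|Sf\|_2}{1-\|Z\|}.
\end{equation}

\subsubsection{Solution of equation (\ref{bez})}

Under (A1) we take $r=\varphi^0$. Then $\|n\|_2\le\gamma_0|\dd|$ and
$\mathcal T=I-QV$, where $Q=(I-\mathcal T)(1+1/s)$ is causal and
$\|Q\|\le\gamma_0$. The operator $Q$ is time-varying, so it does not commute
with filters. The next proof gets around this by using delays.

\begin{lemma}\label{bezLTV}
Let $\mathcal T=I-QV$, where $Q$ is bounded and causal. Then (\ref{bez}) has a
bounded causal solution for every $\sigma>0$.
\end{lemma}

\begin{proof}
We first establish two scalar identities. Their coefficients can be made real by
replacing each function $q(s)$ with $(q(s)+\overline{q(\bar s)})/2$.

The functions $p_k(s)=(1-\sigma/(ks))^{-k}$ have modulus at most $1$ on the
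imaginary axis. They converge there to $e^{\sigma/s}$, uniformly away from $0$.
Hence $V(p_k-e^{\sigma/s})\to0$ uniformly on the axis. Each $p_k-1$ is the
transform of an integrable function. So, for fixed $k$, the difference between
$e^{-Ls}p_k$ and its causal part $q_0$ tends to zero uniformly as $L\to\infty$.
Choose first $k$ and then $L$ large, and put $J=e^{-Ls}$ and
$b_0=V(J-q_0e^{-\sigma/s})$. This gives
\begin{equation}\label{id1}
JV=b_0+q_0E_\sigma,\qquad b_0,q_0\in H^\infty,\qquad
\|Q\|\,\|b_0\|_\infty\le1/2 .
\end{equation}

Now consider the quotient of $H^\infty$ by the closure of $E_\sigma H^\infty$.
It is a commutative Banach algebra. In the variable $z=1/s$ we have
$E_\sigma=e^{-\sigma z}/(1+z)$, and $V^k=(1+z)^{-k}$ has impulse response
$\tau^{k-1}e^{-\tau}/(k-1)!$. The part of this response on $\tau>\sigma$ has its
transform in $E_\sigma H^\infty$. Thus the quotient norm of $V^k$ is at most
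$\sigma^k/k!$, and $V$ is quasinilpotent in the quotient.

Since $1-J\in VH^\infty$, the spectrum of $J$ in the quotient is $\{1\}$. By the
spectral radius formula, the quotient norm of $J^{-k}$ is less than $2^{k-2}$
for some $k$. Hence there are $P,q_1,b_1\in H^\infty$ with
\begin{equation}\label{id2}
1=PJ^k+q_1E_\sigma+b_1,\qquad\|P\|_\infty\le2^{k-2},\qquad\|b_1\|_\infty\le1/4 .
\end{equation}

The operators $K\mathcal T+XE_\sigma$ form a left ideal in the algebra of
bounded causal operators. Write $\equiv$ for equality modulo this ideal. The
delay $J$ is an isometry, so $Q_l=J^lQ(J^*)^l$ satisfies $J^lQ=Q_lJ^l$. The
operator $Q_l$ is causal and $\|Q_l\|\le\|Q\|$. From $I\equiv QV$ and
(\ref{id1}),
\[
J^l\equiv J^lQV=Q_lJ^{l-1}JV\equiv Q_lb_0J^{l-1}.
\]
By induction, $J^k\equiv Z_k=Q_kb_0\cdots Q_1b_0$, and $\|Z_k\|\le2^{-k}$. By
(\ref{id2}), the ideal contains $I-PZ_k-b_1$. This operator has a bounded causal
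inverse because $\|PZ_k+b_1\|\le1/2$. So the ideal contains $I$.
\end{proof}

Under (A3) we take the signal (\ref{white}), so that $\mathcal T=M$. Let $\Pi$
denote truncation to $(-\infty,0]$. We use the Toeplitz corona
theorem~\cite{Arv,SF,Sch} in the following form. \emph{Let $G$ be a matrix
function in $H^\infty$ and let $\delta>0$. If $\|\Pi Gu\|_2\ge\delta\|u\|_2$ for
all $u\in L_2(-\infty,0]$, then $G$ has a left inverse in $H^\infty$ of norm at
most $1/\delta$.}

\begin{lemma}\label{bezLTI}
Assume (A3), and let $\sigma>0$ and $0<\delta<\mu(\sigma)$. Then
$KM+XE_\sigma=I$ for some $K,X\in H^\infty$ with $\|K\|_\infty\le1/\delta$.
\end{lemma}

\begin{proof}
Let $G$ have the two block rows $M^\sharp(s)$ and
$\Lambda e^{-\sigma s}(1+s)^{-1}I$. Split a unit vector $u\in L_2(-\infty,0]$
into its parts $u_1$ on $(-\sigma,0]$ and $u_2$ on $(-\infty,-\sigma]$. Put
$y=(1+s)^{-1}u_2$ and $\eta=\|y\|_{(-\infty,-\sigma]}\le1$. The second block of
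$\Pi Gu$ has norm $\Lambda\eta$.

From $\dot y=-y+u_2$ we get $\|y(-\sigma)\|^2\le2\eta$, and hence
$\|y\|_2^2\le\eta^2+\eta\le2\eta$. Since $(1+s)(M^\sharp-M(0))\in H^\infty$, it
follows that $\|M^\sharp u_2-M(0)u_2\|_2\le C\sqrt\eta$. The signals
$\Pi M^\sharp u_1$ and $M(0)u_2$ have disjoint supports. So (\ref{mu}) and
(\ref{mu0}) give
\[
\|\Pi M^\sharp u\|_2\ge\mu(\sigma)-C\sqrt\eta .
\]
For large $\Lambda$ we therefore have $\|\Pi Gu\|_2\ge\delta$ whatever the value
of $\eta$. Take the left inverse of $G$ given by the corona theorem, and replace
$s$ by $1/s$. This substitution preserves $H^\infty$ and its norm.
\end{proof}

\subsubsection{Design of the filter $S$}

\begin{lemma}\label{notch}
Let $\varepsilon>0$.
\begin{enumerate}[(i)]
\item If $\pi\sigma>\beta$, there is a bounded causal scalar operator $S$ which
maps $\F_\omega$ into $L_2$ and satisfies $\|S-E_\sigma\|\le\varepsilon$.
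\item If $\int_1^\infty\omega(t)\,dt/t<\infty$, the same holds for $\sigma=0$,
with $S\in H^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\beta_1>\beta$ and $q\in(0,1)$ so that
$p=q^2\pi\sigma/(2\beta_1)>1/2$. Put $\delta=\min(\varepsilon/2,1)$ and
$V_\delta=s/(s+\delta)$. For a small $\Omega_0>0$ and $k\ge0$, define
\[
\Omega_k=q^k\Omega_0,\qquad T_k=\exp\frac{\beta_1}{q\Omega_k},\qquad
\Theta_k(s)=\exp\big(-\sigma a_{\Omega_k}(s+\Omega_k^2)\big).
\]
Let the output of $S_1$ be that of $V_\delta e^{-\sigma/s}$ on $[0,T_0)$, and
that of $V_\delta\Theta_k$ on $[T_k,T_{k+1})$. Each of these filters acts on the
input from time $0$. Put $S=S_1V$.

On $\re s>0$ we have $|V_\delta|\le|s|/\delta$. Using (\ref{far}) for
$|s|\ge\sqrt{\Omega_k}$ and the bound $|\Theta_k-e^{-\sigma/s}|\le2$ elsewhere,
we get $\|V_\delta(\Theta_k-e^{-\sigma/s})\|_\infty\le C\sqrt{\Omega_k}/\delta$.
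Hence
\[
\|S_1-V_\delta e^{-\sigma/s}\|^2\le C\delta^{-2}\sum_k\Omega_k\le\varepsilon^2/4
\]
when $\Omega_0$ is small. As $\|(1-V_\delta)V\|_\infty\le\delta$, this gives
$\|S-E_\sigma\|\le\varepsilon$. Since $S_1$ is bounded, $S$ maps $\F_0$ into
$L_2$.

It remains to consider a scalar $f=g\circ\theta$. Let $t\in[T_k,T_{k+1})$, and
write $\Omega=\Omega_k$ and $b=\Omega^2$. For small $\Omega_0$,
\[
\omega(t)\le q\Omega,\qquad\Omega^{-1}\le C\log t,\qquad
e^{-\pi\sigma/(2\Omega)}\le t^{-p}.
\]
If $s$ is within distance $b$ of $\jj[-\omega(t),\omega(t)]$, then
$s+b=x+\jj\lambda$ with $0<x<2b$ and $\Omega-|\lambda|\ge(1-q)\Omega/2$. Since
$\arctan y\ge\pi/2-1/y$ for $y>0$, (\ref{rea}) yields
\[
\re a_\Omega(s+b)\ge\frac{\pi}{2\Omega}-\frac4{1-q}.
\]
Thus $|\Theta_k(s)|\le Ct^{-p}$ at these points.

On $\re s>-b$, each factor of $G=V_\delta\Theta_kV$ has modulus at most $1$. By
(\ref{far}), $|G-1|\le C_0/(1+|s|)$ there, with $C_0$ independent of $k$.
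Lemma~\ref{frozen} now gives $|(Sf)(t)|\le C(\log t)^6(t^{-p}+t^{-1})$ for
$t\ge T_0$. This is square integrable.

(ii) Put $b_l=l^{-2}$ and $\Omega_l=4(\omega(2^{l-1})+b_l)$. These numbers are
summable. Choose $k_0$ with $8\sum_{l\ge k_0}\Omega_l\le\varepsilon$, and define
\[
\Theta_k(s)=\prod_{l=k_0}^k\exp\big(-\Omega_la_{\Omega_l}(s+b_l)\big).
\]
On $\re s>-b_k$ each factor has modulus at most $1$. By (\ref{far}), the $l$th
factor differs from $1$ by at most $8\Omega_l/|s|$. So
$|\Theta_k-1|\le\min(2,\varepsilon/|s|)$, and the infinite product $\Theta$
belongs to $H^\infty$. The filter $S=\Theta V$ maps $\F_0$ into $L_2$, and
$\|S-V\|_\infty\le\varepsilon$.

Let $f=g\circ\theta$ and $t\in[2^{k-1},2^k]$. If $s$ is within distance $b_k$ of
$\jj[-\omega(t),\omega(t)]$ and $l\le k$, then $s+b_l=x+\jj\lambda$ with
$0<x\le\Omega_l/2$ and $|\lambda|\le\Omega_l/4$. By (\ref{rea}), the $l$th factor
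has modulus at most $e^{-\pi/4}<1/2$. Lemma~\ref{frozen} gives
$|(\Theta_kf)(t)|\le Ck^62^{-k}$. All the factors are causal contractions, so
\[
\|\Theta f\|^2_{[0,2^k]}\le\|\Theta_kf\|^2_{[0,2^k]}
\le\|\Theta_{k-1}f\|^2_{[0,2^{k-1}]}+Ck^{12}2^{-k}.
\]
Iterating the second inequality shows that $\Theta f\in L_2$. Hence $Sf\in L_2$.
\end{proof}

\subsection{Construction of the attack}

Define an operator $\mathcal R$ on $L_2(\mathbf R)$ by
$\widehat{\mathcal R\psi}(s)=s^{-1}\hat\psi(1/s)$. It is a unitary involution.
It maps $1/(s-z)$ to a multiple of $1/(s-1/z)$, so it preserves the Hardy spaces
of both half-planes. Therefore
\begin{equation}\label{recip}
\Pi\mathcal R=\mathcal R\Pi,\qquad\text{and, under (A3),}\qquad
M\mathcal R=\mathcal RM^\sharp .
\end{equation}
The next lemma shows that an arbitrarily slow signal can imitate $\mathcal R\psi$
up to time $0$, at the price of a large excursion afterwards.

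\begin{lemma}\label{pulse}
Let $\psi\in C_c^\infty(-\sigma,0)$ take values in a real subspace $\mathcal U$.
For small $\Omega>0$ there is a $\mathcal U$-valued function $h_\Omega$ with
spectrum in $[-\Omega,\Omega]$ such that
$\|h_\Omega-\mathcal R\psi\|_{(-\infty,0]}\to0$ as $\Omega\to0$, and
\begin{equation}\label{size}
\|h_\Omega(t)\|\le C_m\,e^{\pi\sigma/(2\Omega)}(1+\Omega|t|)^{-m}
\qquad(t\in\mathbf R,\ m\ge0),
\end{equation}
with $C_m$ independent of $\Omega$.
\end{lemma}

\begin{proof}
The support of $\psi$ lies in $[-q\sigma,0]$ for some $q<1$. The entire function
$\Psi(z)=z\hat\psi(z)$ is the transform of $\dot\psi$. Hence
\[
\|\Psi(z)\|\le C\min(1,|z|)\exp\big(q\sigma\max(\re z,0)\big).
\]
Put $\Phi(s)=\Psi(a_{q\Omega}(s))$. By (\ref{rea}) and (\ref{far}), the quantity
$(1+|s|)\|\Phi(s)\|$ is at most $C$ in the left half-plane, and at most
$Ce^{\pi\sigma/(2\Omega)}$ in the right half-plane. So the two restrictions of
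$\Phi$ are the transforms of $\mathcal U$-valued signals
$u^-\in L_2(-\infty,0]$ and $u^+\in L_2[0,\infty)$.

Their boundary values agree off $\jj[-q\Omega,q\Omega]$. Thus $u^--u^+$ has
spectrum in $[-q\Omega,q\Omega]$, and it is bounded by
$Ce^{\pi\sigma/(2\Omega)}$. As $\Omega\to0$, we have
$\Phi(s)\to\Psi(1/s)=\widehat{\mathcal R\psi}(s)$ for $s\ne0$. By dominated
convergence, $u^-\to\mathcal R\psi$ in $L_2$.

Let $\chi$ be a real Schwartz function with $\chi(0)=1$ and spectrum in
$[q-1,1-q]$. Then $h_\Omega(t)=\chi(\Omega t)(u^-(t)-u^+(t))$ has the required
properties.
\end{proof}

We will use clocks of one type. Let $T_1\ge8$, $T_{k+1}\ge8T_k$ and
$0<\Omega_k\le\omega(T_k)$. Let $\theta(0)=0$, and let $\dot\theta$ be the linear
interpolation of
\begin{equation}\label{clock}
\dot\theta=\Omega_k\ \text{ on }[T_k/4,T_k/2],\qquad
\dot\theta=0\ \text{ outside }\textstyle\bigcup_k(T_k/8,T_k).
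\end{equation}
Since $\omega$ is nonincreasing, $\theta$ is a clock.

\begin{lemma}\label{blocks}
Suppose (\ref{mask}) holds. For each $k\ge1$, let $\rho_k>0$ and
$\pi\sigma_k<\beta$. Let $\psi_k\in C_c^\infty(-\sigma_k,0)$ be
$\mathcal U$-valued, with $\|\psi_k\|_2=1$ and
\[
\limsup_{t\to\infty}m_t\big((\mathcal R\psi_k)(\cdot-t)\big)<\mu_k .
\]
Then for every detector there are times $T_k$ with $T_{k+1}\ge8T_k$, and pairs
$(f^k,\dd^k)$, with the following properties.
\begin{enumerate}[(i)]
\item The series $f=\sum_kf^k$ converges uniformly, $f\in\F_\omega$, and
$\|\sum_{l>k}f^l\|_{[0,T_k]}\le2^{-k}$.
\item The disturbance $\dd^k$ masks $f^k$ on $[0,T_k/4]$, and
$|\dd^k|\le\mu_k\rho_k$.
\item Under the attack and disturbance $\sum_{l\le k}(f^l,\dd^l)$, the tracking
error has norm at least $(1-2^{-k})\rho_k$ on $[T_k/4,T_k/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$ and drop it from the notation. Choose $\beta_1\in(\pi\sigma,\beta)$.
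There are arbitrarily large $T$ for which $\Omega=\beta_1/\log T\le\omega(T)$. We
take such a $T=T_k$ and use the clock (\ref{clock}). The lower bounds imposed on
$T$ below do not depend on the detector or on the rest of the clock, apart from
$T_{k-1}$ (with $T_0=1$). So the whole clock can be fixed first, and the pairs
$(f^k,\dd^k)$ chosen afterwards in the order of $k$.

Write $e^{\pi\sigma/(2\Omega)}=T^{1/2-\alpha}$, where $0<\alpha<1/2$. Put
$\Delta=T^\alpha$, $L=\lfloor T/(4\Delta)\rfloor$ and $t_l=T/4+l\Delta$. With
independent uniform random signs $\epsilon_1,\dots,\epsilon_L$, define
\[
g^k(\vartheta)=\frac{\rho}{\sqrt L}\sum_{l=1}^L\epsilon_l\,
h_\Omega\Big(\frac{\vartheta-\theta(t_l)}{\Omega}\Big),\qquad f^k=g^k\circ\theta .
\]
The spectrum of $g^k$ lies in $[-1,1]$. The points $\theta(t_l)$ are
$\Omega\Delta\ge1$ apart, so (\ref{size}) gives
\[
\sup\|g^k\|\le C\rho L^{-1/2}T^{1/2-\alpha}\le C\rho\,T^{-\alpha/2}.
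\]
For large $T$ this is at most $2^{-k}T_{k-1}^{-1/2}$. This proves (i) for every
choice of signs.

Let $p_l(t)=h_\Omega((\theta(t)-\theta(t_l))/\Omega)$ be the $l$th pulse. On
$I_l=[t_{l-1},t_l]$ it equals $h_\Omega(t-t_l)$. For $t\le t_{l-1}$ its argument
is at most $-\Delta$, so (\ref{size}) with large $m$ gives
$\|p_l(t)\|\le T^{-3}$. By Lemma~\ref{pulse},
\[
\|p_l-(\mathcal R\psi)(\cdot-t_l)\|_{[0,t_l]}\to0\qquad(T\to\infty),
\]
uniformly in $l$. By (\ref{mask}), there is a number $\bar\mu<\mu_k$ such that,
for large $T$, each $p_l$ is masked on $[0,t_l]$ by some $\dd_l$ with
$|\dd_l|\le\bar\mu$. Put $\dd^k=\rho L^{-1/2}\sum_l\epsilon_l\dd_l$. Then
$\mathbb E|\dd^k|^2\le\bar\mu^2\rho^2$. By Markov's inequality, (ii) holds with
probability at least $1-\bar\mu^2/\mu_k^2$, which is positive and independent of
$T$.

Consider the scenario in (iii), with the earlier pairs already fixed. The pulses
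$p_l,\dots,p_L$ are all masked on $[0,t_l]$. So on this interval $\zeta$, and
hence $\varphi$, depends only on $\epsilon_1,\dots,\epsilon_{l-1}$. On $I_l$ the
tracking error is therefore
\[
\rho L^{-1/2}(y_l-\epsilon_lp_l)+O(\rho T^{-2}),
\]
where $y_l$ depends only on these earlier signs, and the remainder comes from
the later pulses.

Put $\nu=\|p_l\|_{I_l}=\|h_\Omega\|_{[-\Delta,0]}$, which tends to $1$. Let $c_l$
be the point of $[-1,1]$ nearest to $\nu^{-2}\int_{I_l}y_l'p_l\,dt$. Projecting
onto $p_l$ gives
\[
\|y_l-\epsilon_lp_l\|_{I_l}^2\ge\nu^2(c_l-\epsilon_l)^2
\ge\nu^2(1-2c_l\epsilon_l).
\]
The variables $c_l\epsilon_l$ are orthogonal, so
$\mathbb E(L^{-1}\sum_lc_l\epsilon_l)^2\le1/L$. Summing over $l$ and applying
Chebyshev's inequality, we see that (iii) holds with probability tending to $1$,
uniformly over detectors. For large $T$, some choice of signs satisfies both
(ii) and (iii).
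\end{proof}

\subsection{The main result}

Recall that $\omega$ is nonincreasing and that $\beta$ is defined by
(\ref{beta}).

\begin{theorem}\label{threshold}
\begin{enumerate}[(i)]
\item If (A1) holds and $\beta<\infty$, then some linear detector tracks
$\F_\omega$ with a finite level.
\item If (A2) holds and $\beta=\infty$, then no detector tracks $\F_\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\sigma>\beta/\pi$, and apply Lemmas~\ref{bezLTV} and~\ref{notch}(i)
and inequality (\ref{perf}).

(ii) Let $p\in\mathcal U$ be a unit vector and $m$ a positive integer. Let
$u(\tau)=\sqrt2\,p\sin(2\pi m\tau)$ on $[-1,0]$, and $u=0$ elsewhere. For
$t\ge1$, apply the attack $u(\cdot-t)$ to (\ref{err}) with $e(0)=0$ and $w=0$.
Since $\mathcal A$ is bounded, integration by parts gives $\|e\|\le C/m$ on
$[t-1,t]$. Cancelling $\mathcal Ce$ by $v$ shows that
$m_t(u(\cdot-t))\le C/m$, uniformly in $t$.

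By (\ref{recip}), the unit vector $u$ is a limit of unit vectors
$\mathcal R\psi$ with $\mathcal U$-valued $\psi\in C_c^\infty(-\infty,0)$. Since
$\beta=\infty$, there is no restriction on the length of the support of $\psi$.
In view of (\ref{mask}), Lemma~\ref{blocks} therefore applies with $\rho_k=1$
and $\mu_k=2^{-k}$.

The series $\dd=\sum\dd^k$ converges in norm. Under $(f,\dd)$, the signal
$\zeta$ on $[0,T_k]$ is the same as under the first $k$ pairs, and so is
$\varphi$. Hence $\|\varphi-f\|_{[T_k/4,T_k/2]}\ge1-2^{1-k}$ for all $k$. These
intervals are disjoint, so $\varphi-f\notin L_2$.
\end{proof}

When (A1) is supplied by~\cite{U18}, the detector in part (i) is distributed. It
is assembled from the original detector, scalar filters acting at single nodes,
and the operators $Q_l$. Each $Q_l$ is a copy of the disturbance-free detector
error system of~\cite{U18}, run with delayed coefficients. It exchanges
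noise-free messages over the same graph, as the original detector does.

To close the loop, apply the control $-F_i\varphi_i$, and add the known term
$F_i(\varphi_i-\varphi_i^0)$ to the equation for $\hat e_i$ in the original
detector. This leaves the error dynamics of that detector unchanged. Under the
conditions of \cite[Lemma~3]{U18}, the weighted state estimation error is then
square integrable for every attack in $\F_\omega$.

\begin{theorem}\label{exact}
Assume (A3).
\begin{enumerate}[(i)]
\item If $0<\beta<\infty$, the infimum of the levels with which a detector can
track $\F_\omega$ is
\[
\gamma^*=\frac1{\mu(\beta/\pi)} .
\]
The infimum over linear detectors is the same.
\item A time-invariant detector which tracks $\F_\omega$ exists if and only if
$\int_1^\infty\omega(t)\,dt/t<\infty$. In particular, none exists if $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (\ref{white}), $\|n\|_2\le(1+C/\kappa)^{1/2}|\dd|$. Fix
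$\sigma>\beta/\pi$ and $\delta<\mu(\sigma)$, and take $K$ and $X$ from
Lemma~\ref{bezLTI}. By Lemma~\ref{notch}(i), $\|Z\|$ can be made arbitrarily
small. With $\kappa$ large, (\ref{perf}) gives any level above $1/\delta$. Since
$\mu$ is continuous, linear detectors attain every level above
$1/\mu(\beta/\pi)$.

For the converse, suppose a detector satisfies (\ref{level}) with some $\kappa$.
We first estimate the cost of masking. Given $f$ and $T$, let $z$ equal $-Mf$ on
$[0,T]$ and zero elsewhere, and let $d=U^*z\in L_2(\mathbf R)$. Then $Ud=z$ and
$\|d\|_2=\|z\|_2$. Take $(w,v)$ to be the part of $d$ on $[0,\infty)$. Take
$e(0)$ to be the state to which the earlier part of $d$ drives the Kalman filter
error. By (\ref{white}), this masks $f$ on $[0,T]$. Thus
\[
m_T(f)^2\le\|Mf\|_{[0,T]}^2+C\kappa\|d\|^2_{(-\infty,0]},
\]
and (\ref{mask}) holds on the whole attack space.

Now let $f=(\mathcal R\psi)(\cdot-T)$ with $\psi\in C_c^\infty(-\sigma,0)$. As
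$T\to\infty$, the signal $z(\cdot+T)$ converges to $-\Pi M\mathcal R\psi$. So
$d(\cdot+T)$ converges in $L_2(\mathbf R)$, and $\|d\|_{(-\infty,0]}\to0$. By
(\ref{recip}),
\[
\limsup_{T\to\infty}m_T(f)\le\|\Pi M\mathcal R\psi\|_2
=\|M^\sharp\psi\|_{[-\sigma,0]} .
\]

Fix $\sigma<\beta/\pi$ and $\tilde\mu>\mu(\sigma)$. By (\ref{mu}) and density,
the right side is less than $\tilde\mu$ for some such $\psi$ of unit norm. Apply
Lemma~\ref{blocks} with $\psi_k=\psi$, $\mu_k=\tilde\mu$ and $\rho_k=k!$, and let
$f$ be the resulting attack. For each $k$, pair it with the disturbance
$\sum_{l\le k}\dd^l$ plus a mask of $\sum_{l>k}f^l$ on $[0,T_k]$. By
(\ref{mask}), these extra masks can be taken with bounded norms. On $[0,T_k]$,
the detector then behaves as in Lemma~\ref{blocks}(iii). So (\ref{level}) gives
\[
(1-2^{-k})\,k!-1\le\gamma\Big(\tilde\mu\sum_{l\le k}l!+C\Big)+c_f .
\]
Dividing by $k!$ and letting $k\to\infty$ yields $\gamma\ge1/\tilde\mu$. By
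continuity of $\mu$, we obtain $\gamma\ge1/\mu(\beta/\pi)$.

(ii) Suppose the integral converges. Let $K$ be a left inverse of $M(0)$. Then
$X=(I-KM)/V$ is in $H^\infty$, so (\ref{bez}) holds with $\sigma=0$. With $S$
from Lemma~\ref{notch}(ii), the design gives a time-invariant detector.

Suppose the integral diverges, and let $\varphi=Kr$ with $K\in H^\infty$. Take
$\dd=0$, and let the attack act in the first coordinate only. The first
coordinate of the error is the attack filtered by the $(1,1)$ entry $E$ of
$I-KM$. Since $M$ is strictly proper, $E$ is a nonzero function in $H^\infty$.
Hence $\log|E(\jj\lambda)|$ is integrable on $[-1,1]$. It follows that the
measures $\ell_k$ of the sets
\[
\{\lambda\in[-1,1]:|E(\jj\lambda)|<2^{-k/8}\}
\]
are summable. The numbers $\Omega_k=\min(1,\omega(2^k))$ are not summable. So
$\Omega_k\ge2\ell_k+k^{-2}$ for infinitely many $k$. Keep a sparse sequence of
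such $k$, and use the clock (\ref{clock}) with $T=2^k$ and $\Omega=\Omega_k$.

Let $\chi$ be a real Schwartz function whose Fourier transform is supported in
$[-1,1]$ and equals $1$ on $[-1/2,1/2]$. By Plancherel's theorem,
$\|E\chi(\Omega\,\cdot)\|_2^2\ge T^{-1/4}/(4\pi)$. Put $t_l=T/4+l\sqrt T$ for
$1\le l\le\sqrt T/4-1$. Averaging over signs, we find signs for which
\[
z_k=\sum_l\epsilon_l\chi(\Omega(\cdot-t_l))\quad\text{satisfies}\quad
\|Ez_k\|_2^2\ge T^{1/4}/C .
\]
Let $f^k$ equal $z_k$ on $[T/4,T/2]$ and zero elsewhere. Since
$\Omega\sqrt T\ge k^{-2}2^{k/2}$, we have $\|z_k-f^k\|_2\to0$. Thus
$\|Ef^k\|_2\to\infty$.

The functions $g^k=\sum_l\epsilon_l\chi(\cdot-\theta(t_l))$ are uniformly bounded
and have spectrum in $[-1,1]$. The difference $g^k\circ\theta-f^k$ vanishes on
$[T/4,T/2]$. Its supremum and total variation tend to zero, because $\theta$ is
monotone and $\chi$ is a Schwartz function. Hence $\sum c_kf^k\in\F_\omega$ for
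every absolutely summable sequence $(c_k)$. If all these attacks were tracked,
the uniform boundedness principle, applied to the truncations of $E\sum c_kf^k$
to finite intervals, would give $\sup_k\|Ef^k\|_2<\infty$. This is a
contradiction.

Finally, $\omega(t)\log t\le2\int_{\sqrt t}^t\omega(\tau)\,d\tau/\tau$ for
$t\ge1$. So convergence of the integral forces $\beta=0$.
\end{proof}

As an example, take one node with $\dot x=a_0x+b_0w$, $y=x+v$ and $F_1=1$, where
$a=(a_0^2+b_0^2)^{1/2}>0$. Then $M(s)=-1/(s+a)$, and $\gamma^*$ is the norm of
$a+1/s$ on $L_2[0,\sigma]$ with $\sigma=\beta/\pi$. Write the input as $\dot z$,
with $z(0)=0$. Then $\lambda=(\gamma^*)^2-a^2$ is the maximum of
$(az(\sigma)^2+\int z^2)/\int\dot z^2$. The maximizer satisfies
$\lambda\ddot z+z=0$ and $\lambda\dot z(\sigma)=az(\sigma)$, which gives
\[
\beta=\pi\sqrt{(\gamma^*)^2-a^2}\;\arccos(a/\gamma^*).
\]
Thus $\gamma^*\to a$ as $\beta\to0$, and $\gamma^*\sim2\beta/\pi^2$ as
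$\beta\to\infty$.

\section{Conclusion}

We have found how slowly the drift of a biasing attack may die out if the attack
is to be tracked from the innovations with a square integrable error. Under the
design conditions of~\cite{U18}, the admissible rate can be raised from a power
of $t$ to $1/\log t$. Under the masking assumption (A2), it cannot be raised
further. For time-invariant networks satisfying (A3), the optimal centralized
level at the rate $\beta/\log t$ is $1/\mu(\beta/\pi)$. We do not know whether a
detector restricted to the communication graph can approach this level, or
whether the threshold persists for time-varying plants which violate the masking
bound (\ref{mask}).

\end{document}
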